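# The Best Noise to Add Before Gradient Clipping: A Threshold at Dimension Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Private SGD clips each example's gradient to a Euclidean ball, which biases the update. Chen, Wu and Hong (2020) proposed to reduce this bias by adding Gaussian noise *before* clipping. We ask which noise is best, and whether some noise removes the bias altogether. The answer depends on the dimension $d$. For $d\le 3$ and gradients of any bounded size, we construct noise that makes the expected clipped gradient an exact multiple of the true gradient. For $d\ge4$ no noise does so, as soon as gradients may exceed the clipping threshold. If the gradient bound $R$ is at least twice the threshold and the noise has size $k\gg R$, the smallest possible error floor is then $(1+o(1))\frac{d-3}{8(d+2)}\frac{R^3}{k^2}$. Uniform noise on a sphere attains it, and Gaussian noise has $d$ in place of $d-3$. Consequently, with the best noise and step size, the worst-case average squared gradient norm over $T$ steps is $\Theta(T^{-1/2})$ for $d\le3$ and $\Theta(T^{-2/5})$ for $d\ge4$. The same gap appears under privacy. We also prove a dimension-free convergence guarantee for the original Gaussian scheme.

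## 1 Introduction

Differentially private SGD (DP-SGD) [1] limits the influence of each training example by replacing its gradient $g$ with

$$\operatorname{clip}(g,c)=g\cdot\min\{1,c/\|g\|\}.$$

Clipping does not commute with averaging, so the expected update can point away from the true gradient. Chen, Wu and Hong [5] showed that this cannot happen when the gradient noise is symmetric. For asymmetric noise they proposed to use $\operatorname{clip}(g+\zeta,c)$, where $\zeta$ is an independent Gaussian vector.

Their guarantee is as follows [5, Theorem 6]. If the stochastic gradient is $g+\xi$, where $\xi$ has mean zero and variance $\sigma^2$, and $\zeta\sim\mathcal N(0,\kappa^2I)$, then

$$\mathbb E\langle g,\operatorname{clip}(g+\xi+\zeta,c)\rangle\ge \|g\|\min\{\|g\|,\tfrac34c\}\,\mathbb P(\|\zeta\|<\tfrac c4)-O(\sigma^2/\kappa^2).\tag{1}$$

The probability is of order $\kappa^{-d}$. So the bias term in (1) becomes negligible against the descent term only when $d=1$. Improving the bound for $d>1$ is left open in the appendix of [5].

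There is also a more basic question. The method does not require $\zeta$ to be Gaussian. *Which noise is best, and can any noise remove the bias exactly?* Two examples show what to expect.

**Example 1.** Place the first example of [5] along an unknown unit vector $e\in\mathbb R^3$. That is, let $f(x)=\frac13\sum_i\frac12\|x-a_ie\|^2$ with $a=(-3,-3,9)$ and $c=1$. At the optimum $x^*=e$ the three gradients are $4e,4e,-8e$, and their clipped average is $e/3$. Now take $\zeta$ uniform on the sphere of radius $10$. For every $e$ and every $x$ with $\|x-x^*\|\le1$, the expected clipped gradient becomes exactly $\nabla f(x)/15$.

**Example 2.** Place the same problem in $\mathbb R^5$ and use the sphere of radius $k\ge9$. The expected clipped gradient at $x^*$ is $\frac{512}{35k^3}e\neq0$. We will see that, in any dimension $d\ge4$, no noise distribution makes this vector vanish for all $e$.

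### 1.1 Our results

We allow the perturbation to have any law that is independent of the sampled example. It need not be symmetric, isotropic or integrable.

**Exact correction.** Suppose the gradients have norm at most $R$. A perturbation that removes the clipping bias exists if and only if $d\le3$ or $R\le c$. The reason is that the divergence of the clipping map is proportional to $1/\|x\|$ outside the ball. This function is harmonic in dimension three and strictly superharmonic in higher dimensions.

**The best perturbation.** For $d\ge4$ we find the smallest error floor at a given noise size, including the leading constant. The sphere is asymptotically optimal, and the three gradients of Example 1 give the hardest instance.

**Convergence of SGD and DP-SGD.** For $d\ge4$ we replace (1) by a bound with no dimension dependence, which needs only bounded variance. For bounded gradients we determine the optimal convergence rate over all perturbations and constant step sizes. Its exponent changes between $d=3$ and $d=4$.

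### 1.2 Related work

Without perturbation, Koloskova et al. [8] show that the error floor of clipped SGD under bounded variance has order $\min\{\sigma,\sigma^2/c\}$. Song et al. [12] describe the bias for generalized linear models. Error feedback [7, 14] and symmetrization at a reference point [2] reduce the bias using additional gradient information, so our lower bounds do not apply to them. To our knowledge, (1) is the only earlier guarantee for independent noise added before Euclidean clipping.

Linearizing a scalar nonlinearity with uniform noise is the classical technique of dithering [10, 11], and our case $d=1$ is an instance of it. In optimization, noise has been added before coordinatewise signs and medians [4], and uniform noise is known to make the sign unbiased up to scale [6, 13]. These methods act on one coordinate at a time.

Our constructions use Newton's shell theorem and Archimedes' hat-box theorem. The closest dimension threshold we know is that spherically symmetric laws with uniform marginals exist only for $d\le3$; see Perlman and Wellner [9]. Related transitions from balls to spheres occur for Riesz equilibrium measures [3]. These results concern marginals and pure power kernels. The clipping map also has a kink, where superharmonicity fails. We have to cancel its effect for $d=2$ and control it for $d\ge4$.

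## 2 Clipping bias under an arbitrary perturbation

A *perturbation* is a random vector $\zeta\in\mathbb R^d$ independent of the stochastic gradient $X$. Its *response* is

$$\Phi(x)=\mathbb E\operatorname{clip}(x+\zeta,c).$$

The true gradient is $\mathbb EX$, and the expected clipped gradient is $\mathbb E\Phi(X)$. We call $\zeta$ *$R$-exact* if there is $\lambda>0$ with $\Phi(x)=\lambda x$ for all $\|x\|\le R$.

As in [5], convergence is governed by the inner product of the two gradients. We therefore define the *error floor*

$$\operatorname{floor}_R(\zeta)=\sup\big\{\|\mathbb EX\|:\ \|X\|\le R\text{ a.s.},\ \langle\mathbb EX,\mathbb E\Phi(X)\rangle\le0\big\}.$$

It is the largest true gradient at which the expected update can fail to descend. An $R$-exact perturbation has floor zero.

A large perturbation also weakens the signal. We measure this by the *gain* at radius $r$,

$$w(r)=\frac1r\,\mathbb E_\theta\langle\theta,\Phi(r\theta)\rangle,$$

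where $\theta$ is uniform on the unit sphere. If $\zeta$ is spherically symmetric, then $\Phi(x)=w(\|x\|)x$. Throughout, $C$ and $\gamma$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

**Lemma 1.** *Let $U$ be uniform on the unit ball and independent of $\zeta$. Then*

$$w(r)=\frac1d\,\mathbb E\,h(\zeta+rU),\qquad h(x)=\begin{cases}d,&\|x\|<c,\\ (d-1)c/\|x\|,&\|x\|\ge c.\end{cases}$$

*Proof.* The clipping map is Lipschitz, and its divergence is $h$ almost everywhere. Apply the divergence theorem on the ball of radius $r$ around $\zeta$ and take expectations. ∎

### 2.1 Exact correction in dimension at most three

**Theorem 1.** *For $d\le3$ there are spherically symmetric perturbations with the following responses.*

1. *If $d=1$ and $\zeta$ is uniform on $[-k,k]$, then $\Phi(x)=\frac ckx$ for $|x|\le k-c$.*
2. *If $d=2$ and $k\ge Cc$, there is an explicit density for which $\Phi(x)=\frac{3\pi c}{32k}x$ for $\|x\|\le k-2c$.*
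3. *If $d=3$ and $\zeta$ is uniform on the sphere of radius $k$, then $\Phi(x)=\frac{2c}{3k}x$ for $\|x\|\le k-c$.*

Taking $k$ of order $R\ge c$ gives an $R$-exact perturbation with gain of order $c/R$. This order is the best possible, because $\|\Phi\|\le c$.

### 2.2 Beyond dimension three

**Theorem 2.** *Let $d\ge4$. For every perturbation, $w$ is strictly decreasing on $[c,\infty)$. Consequently, for every $R>c$:*

1. *some $X$ with $\|X\|\le R$ and $\mathbb EX=0$ has $\mathbb E\Phi(X)\ne0$;*
2. *$\operatorname{floor}_R(\zeta)>0$.*

So, averaged over directions, larger gradients always receive less weight. Since $\zeta=0$ is $R$-exact for $R\le c$, Theorems 1 and 2 decide exactness for every $d$, $R$ and $c$.

The same threshold governs the Euclidean version of the perturbed median of [4]. A geometric median of $W$ is a minimizer of $v\mapsto\mathbb E[\|W-v\|-\|W\|]$.

**Corollary 1.** *Fix $R>0$. There is a perturbation $\zeta$ such that $\mathbb EX$ is a geometric median of $X+\zeta$ whenever $\|X-\mathbb EX\|\le R$ a.s., if and only if $d\le3$.*

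We next determine how small the floor can be. Define the *effective size* $K$ of a perturbation by

$$w(R)=\frac{d-1}{d}\cdot\frac cK .$$

Thus $K$ charges a perturbation only for the signal that it loses.

**Theorem 3.** *Let $d\ge4$ and $R\ge2c$.*

1. *Every perturbation satisfies $K\le\mathbb E\|\zeta\|+R$ and*
$$\operatorname{floor}_R(\zeta)\ge\frac{d-3}{8(d+2)}\cdot\frac{R^3}{(K+20R)^2}.$$
2. *If $\zeta$ is uniform on the sphere of radius $k\ge2R$, then $k\le K\le k+R$ and*
$$\operatorname{floor}_R(\zeta)\le\frac{d-3}{8(d+2)}\cdot\frac{R^3(k+R)}{(k-R)^3}.$$
3. *If $\zeta\sim\mathcal N(0,\frac{k^2}dI)$ and $k\to\infty$ with $d,R,c$ fixed, then*
$$\operatorname{floor}_R(\zeta)=(1+o(1))\,\frac{d}{8(d+2)}\cdot\frac{R^3}{k^2}.$$
*This part also holds for $d=2,3$.*

Parts 1 and 2 match up to a factor $1+O(R/k)$, uniformly in $d$. This holds whether the budget is placed on $K$, on $\mathbb E\|\zeta\|$ or on $\mathbb E\|\zeta\|^2$. At equal variance, the Gaussian choice of [5] asymptotically loses the factor $d/(d-3)$. It is therefore almost the best possible choice in high dimension.

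### 2.3 Unbounded gradient noise

A *standard perturbation of size $k$* means the perturbation of Theorem 1 when $d\le3$. When $d\ge4$, it means either the uniform law on the sphere of radius $k$ or $\mathcal N(0,\frac{k^2}dI)$.

**Theorem 4.** *Let $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le\sigma^2$. For a standard perturbation of size $k\ge C\max\{c,\sigma\}$ and every $g\in\mathbb R^d$,*

$$\mathbb E\langle g,\operatorname{clip}(g+\xi+\zeta,c)\rangle\ge\frac ck\Big(\gamma\min\{\|g\|^2,k\|g\|\}-C\,b(\xi)^2\Big),$$

*where*

$$b(\xi)=\begin{cases}\mathbb E\big[\|\xi\|\,\mathbf 1\{\|\xi\|>k/4\}\big],&d\le3,\\[2pt] \mathbb E\big[\|\xi\|\min\{1,\|\xi\|^2/k^2\}\big],&d\ge4.\end{cases}$$

In the notation of (1), $k=\kappa\sqrt d$. For $d\ge 4$, the descent coefficient of the Gaussian scheme thus improves from order $\kappa^{-d}$ to order $c/(\kappa\sqrt d)$, and $b(\xi)\le\sigma^2/(\kappa\sqrt d)$.

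## 3 DP-SGD with perturbed clipping

Let $f(x)=\frac1n\sum_{i=1}^nf(x,s_i)$ be $G$-smooth, with $f(x_1)-\inf f\le D_f$. Consider the iteration

$$x_{t+1}=x_t-\alpha\Big(\frac1{|S_t|}\sum_{i\in S_t}\operatorname{clip}\big(\nabla f(x_t,s_i)+\zeta_{t,i},c\big)+Z_t\Big).\tag{2}$$

Here $S_t$ is a uniform sample of fixed size, the $\zeta_{t,i}$ are independent copies of $\zeta$, and $Z_t\sim\mathcal N(0,\tau^2I)$. Our rates depend on $T$ and $\tau$ through

$$\eta=\sqrt{\frac{1+d\tau^2/c^2}{T}}.$$

Without privacy, $\tau=0$ and $\eta=T^{-1/2}$. The perturbation does not change the sensitivity of a step. Under the $(\varepsilon,\delta)$ calibration $\tau^2\asymp c^2T\ln(1/\delta)/(n\varepsilon)^2$ used in [1, 5], we have $\eta\asymp\sqrt{d\ln(1/\delta)}/(n\varepsilon)$ for large $T$.

**Theorem 5 (Convergence).** *Suppose that at every $x$ the noise $\xi=\nabla f(x,s_i)-\nabla f(x)$, with $i$ uniform, satisfies $\mathbb E\|\xi\|^2\le\sigma^2$ and $b(\xi)\le b$. Run (2) with a standard perturbation of size $k\ge C\max\{c,\sigma\}$ and $\alpha=\sqrt{2D_f/G}/(c\eta T)$. Then*

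$$\frac1T\sum_{t=1}^T\mathbb E\min\{\|\nabla f(x_t)\|^2,\ k\|\nabla f(x_t)\|\}\le C\big(k\eta\sqrt{D_fG}+b^2\big).$$

A bounded $p$-th moment gives $b=O(k^{1-q})$, where $q=p$ for $d\le3$ and $q=\min\{p,3\}$ for $d\ge4$. We then choose $k\asymp\eta^{-1/(2q-1)}$. For bounded noise and $d\le3$, a constant $k$ already gives $b=0$. The resulting rates are:

| Gradient noise | $d\le3$ | $d\ge4$ |
|---|---|---|
| bounded variance | $\eta^{2/3}$ | $\eta^{2/3}$ |
| bounded $p$-th moment, $p\ge3$ | $\eta^{(2p-2)/(2p-1)}$ | $\eta^{4/5}$ |
| bounded | $\eta$ | $\eta^{4/5}$ |

No perturbation improves the last row.

**Theorem 6 (Optimal rate).** *Fix $d,c,G,D_f$ and $R\ge2c$. Let $|S_t|=1$ and let $n$ be a multiple of $6$. Let $\mathcal E(\zeta,\alpha)$ be the supremum of $\frac1T\sum_{t\le T}\mathbb E\|\nabla f(x_t)\|^2$ over all problems as above with $\|\nabla f(x,s_i)\|\le R$ for all $x$ and $i$. For all sufficiently small $\eta$,*

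$$\inf_{\zeta,\ \alpha>0}\mathcal E(\zeta,\alpha)=\begin{cases}\Theta(\eta),&d\le3,\\ \Theta(\eta^{4/5}),&d\ge4.\end{cases}$$

*The implied constants depend only on $d,c,G,D_f,R$.*

**Remark on raising the threshold.** If $R$ is known and $c$ may be chosen freely, then $c=R$ with no perturbation gives the rate $O(\eta)$ in every dimension. Theorem 6 says that independent noise can substitute for a larger threshold exactly when $d\le3$. In higher dimensions it is polynomially worse, however it is designed.

**Remark on variants.** Averaging several perturbed and clipped copies of a gradient, for instance with antithetic noise, gives the response of a mixture. Theorems 2 and 3 therefore cover it. In contrast, if blocks of at most three coordinates are clipped separately, Theorem 1 applies to each block and gives exact correction in any dimension.

## 4 Conclusion and Future Work

Noise added before Euclidean clipping can remove the bias exactly in dimensions one, two and three, and in no higher dimension. Above three, the sphere gives the asymptotically best trade-off, and the remaining bias changes the convergence exponent.

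Two questions remain open here. Theorem 6 treats a constant step size and a fixed noise law, and we do not know whether time-varying choices can improve the exponent. It would also be interesting to know which convex bodies, used in place of the Euclidean ball, admit exact correction.

---

# Appendix

By scaling, we take $c=1$ except in Appendix E. For $z\in\mathbb R^d$ write $w_z(r)=\frac1d\mathbb Eh(z+rU)$, so that $w(r)=\mathbb Ew_\zeta(r)$. The unit sphere is denoted by $S$ and the unit ball by $B_1$.

## A Proof of Theorem 1

By spherical symmetry it suffices to compute $w$.

### A.1 Dimensions one and three

For $d=1$, $h$ is the indicator of $(-1,1)$. Hence $\mathbb Eh(\zeta+y)=1/k$ for $|y|\le k-1$, and $w(r)=1/k$ for $r\le k-1$.

For $d=3$ and $r\le k-1$, the function $h(x)=2/\|x\|$ is harmonic on the ball of radius $r$ around $\zeta$. The mean value property gives $w(r)=2/(3k)$.

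### A.2 Dimension two

Write $h=N+\omega$, where

$$N(x)=1/\|x\|,\qquad \omega(x)=(2-1/\|x\|)\mathbf 1\{\|x\|<1\}.$$

The function $\omega$ is integrable and $\int\omega=0$. We first find a density $p$ for which $N*p$ is constant on a disc. We then cancel the effect of $\omega$.

**The base density.** Define the probability density

$$m(s)=\tfrac3{16}\ \text{ for }|s|\le1,\qquad m(s)=\tfrac3{16}(2s^{-2}-s^{-4})\ \text{ for }|s|>1.$$

Its derivative is Lipschitz, with $|m'(s)|\le C(1+|s|)^{-3}$ and $|m''(s)|\le C(1+|s|)^{-4}$.

Let $A$ have density $-2am'(a)=\frac32(a^{-2}-a^{-4})$ on $[1,\infty)$. Let $\theta$ be an independent uniform point on the unit sphere of $\mathbb R^3$, and let $p$ be the density of $\zeta_0=A(\theta_1,\theta_2)$.

By Archimedes' theorem, every one-dimensional marginal of $\theta$ is uniform on $[-1,1]$. So every one-dimensional marginal of $\zeta_0$ has density $m$. The density of $(\theta_1,\theta_2)$ is at least $1/(2\pi)$ on the unit disc, which gives

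$$p(x)\ge\int_{\max\{2,\|x\|\}}^\infty\frac1{2\pi a^2}\cdot\frac{9}{8a^2}\,da\ge\gamma(1+\|x\|)^{-3}.\tag{3}$$

**Its potential.** Let $V=N*p$, and let $\phi$ be uniform on the unit circle. Since $\|x\|=\frac\pi2\mathbb E|\langle\phi,x\rangle|$,

$$\mathbb E\big[\|x+\zeta_0\|-\|\zeta_0\|\big]=\tfrac\pi2\,\mathbb EM(\langle\phi,x\rangle),\qquad M(s)=\int(|s+t|-|t|)\,m(t)\,dt.$$

Take Laplacians, using $\Delta\|x\|=N$ and $M''=2m$. This gives $V(x)=\pi\,\mathbb Em(\langle\phi,x\rangle)$, so $V=3\pi/16$ on the unit disc. With $\rho=\|x\|$, it also gives

$$\Delta V(x)=\int_{-\rho}^\rho\frac{m''(s)}{\sqrt{\rho^2-s^2}}\,ds.$$

This function is bounded and vanishes for $\rho\le1$. For $\rho\ge2$, use

$$0\le\frac1{\sqrt{\rho^2-s^2}}-\frac1\rho\le\frac{s^2}{\rho^2\sqrt{\rho^2-s^2}}$$

and split the integral at $|s|=\rho/2$ to get

$$|\Delta V(x)|\le\frac{2|m'(\rho)|}\rho+\frac1{\rho^2}\int_{-\rho}^\rho\frac{s^2|m''(s)|}{\sqrt{\rho^2-s^2}}\,ds\le C\rho^{-3}.$$

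Put $q=-\Delta V/(4\pi^2)$. Then $q$ vanishes on the unit disc and $|q(x)|\le C(1+\|x\|)^{-3}$. On integrable functions, convolution with $N$ multiplies the Fourier transform at frequency $v$ by $2\pi/\|v\|$. Hence $\hat q(v)=\|v\|\hat p(v)/(2\pi)$, and so $N*q=p$ almost everywhere.

**The correction.** Let $p_k(x)=k^{-2}p(x/k)$ and $q_k(x)=k^{-3}q(x/k)$, so that $N*q_k=p_k$. Define

$$\tilde p=p_k-\omega*q_k.$$

For $k\ge1$ we have $|\omega*q_k|(x)\le Ck^{-3}(1+\|x\|/k)^{-3}$. By (3), $\tilde p\ge0$ once $k\ge C$. Also $\int\tilde p=1$, because $\int\omega=0$. Thus $\tilde p$ is a radial probability density, and

$$h*\tilde p=N*p_k+\omega*p_k-\omega*(N*q_k)-\omega*\omega*q_k=N*p_k-\omega*\omega*q_k.$$

On $\|x\|\le k-2$ the last term vanishes, and the first equals $3\pi/(16k)$. For $\zeta\sim\tilde p$, Lemma 1 gives $w(r)=3\pi/(32k)$ for $r\le k-2$. ∎

## B Proof of Theorem 2 and Corollary 1

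### B.1 Two-point gradient distributions

By Lemma 3 below, each $w_z$ is strictly decreasing on $[1,\infty)$. Hence so is $w$.

Let $1\le r<R$ and $\theta\in S$. Let $X_\theta$ equal $R\theta$ with probability $\pi_0$ and $-r\theta$ otherwise. By the definition of $w$,

$$\mathbb E_\theta\langle\theta,\mathbb E\Phi(X_\theta)\rangle=\pi_0Rw(R)-(1-\pi_0)rw(r).\tag{4}$$

For $\pi_0=r/(R+r)$, we have $\mathbb EX_\theta=0$ while (4) is negative. This proves part 1.

For $\pi_0=rw(r)/(Rw(R)+rw(r))$, the quantity (4) is zero. So some $\theta$ has $\langle\theta,\mathbb E\Phi(X_\theta)\rangle\le0$. The mean $\mathbb EX_\theta=(\pi_0R-(1-\pi_0)r)\theta$ is a positive multiple of $\theta$, and therefore

$$\operatorname{floor}_R(\zeta)\ge\frac{Rr\,(w(r)-w(R))}{Rw(R)+rw(r)}>0.\tag{5}$$

This proves part 2. The derivation of (5) used only $w(r)>w(R)>0$. ∎

### B.2 The geometric median

Let $d\le3$. Let $\zeta$ consist of the first $d$ coordinates of a uniform point on the sphere of radius $k>R$ in $\mathbb R^3$. All its one-dimensional marginals are uniform on $[-k,k]$, so for $\|x\|\le k$ and $\theta\in S$,

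$$\mathbb E|\langle\theta,x+\zeta\rangle|=\frac{\langle\theta,x\rangle^2+k^2}{2k}.$$

Averaging over $\theta$ gives $\mathbb E\|x+\zeta\|=A_0+A_1\|x\|^2$ with constants $A_0,A_1>0$. The convex function $v\mapsto\mathbb E\|X+\zeta-v\|$ thus equals $A_0+A_1\mathbb E\|X-v\|^2$ near $\mathbb EX$, and is minimized there.

Let $d\ge4$, and take $X_\theta$ with $r=R/2$ and $\pi_0=1/3$. For all but countably many $\theta$, we have $X_\theta+\zeta\ne0$ almost surely. For such $\theta$, the origin is a geometric median only if

$$\mathbb E\frac{X_\theta+\zeta}{\|X_\theta+\zeta\|}=0.$$

Lemma 1 and (4) also hold for the map $x/\|x\|$, with $h(x)=(d-1)/\|x\|$. The distributional Laplacian of this $h$ is the negative function $-(d-1)(d-3)\|x\|^{-3}$. So its ball averages strictly decrease with the radius, and (4) is negative. The displayed condition therefore fails for a set of $\theta$ of positive measure. ∎

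### B.3 Technical lemmas

Let $Y$ have density $\frac{d+2}{2|B_1|}(1-\|y\|^2)_+$. With $\partial_\rho$ denoting the radial derivative, put

$$a_d=\frac{(d-1)(d-3)}{d(d+2)},\qquad I(\varphi)=\int_S\big(\partial_\rho\varphi-(d-1)\varphi\big),\qquad J(\varphi)=(d-1)(d-3)\int_{\|x\|>1}\frac{\varphi(x)}{\|x\|^3}\,dx.$$

**Lemma 2.**

1. *If $H$ is $C^2$ near the closed ball of radius $r$ around $z$, then*
$$\frac{\partial}{\partial r}\,\frac1d\mathbb EH(z+rU)=\frac r{d(d+2)}\,\mathbb E\Delta H(z+rY).$$
2. *The function $w_z$ is locally Lipschitz on $(0,\infty)$. For almost every $r$, with $\varphi(x)=(r^2-\|x-z\|^2)_+$,*
$$w_z'(r)=\frac r{d(d+2)}\cdot\frac{I(\varphi)-J(\varphi)}{\int\varphi}.$$
3. *If $\varphi$ is a Gaussian density, then $\int h\,\Delta\varphi=I(\varphi)-J(\varphi)$.*

*Proof.* Let $B$ be the ball of radius $r$ around $z$, and let $\varphi$ be as in part 2. Then $\int\varphi=2r^2|B|/(d+2)$. The measure $\Delta\varphi$ is $2r$ times surface measure on $\partial B$, minus $2d$ times volume on $B$.

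For locally bounded $H$, polar coordinates show that the ball average is locally Lipschitz in $r$. For almost every $r$,

$$\frac{\partial}{\partial r}\,\frac1d\operatorname{avg}_BH=\frac{\operatorname{avg}_{\partial B}H-\operatorname{avg}_BH}r=\frac r{d(d+2)}\cdot\frac{\int H\,\Delta\varphi}{\int\varphi}.$$

Part 1 follows by integration by parts.

For parts 2 and 3, apply Green's identity separately inside and outside $S$. In part 2 we exclude the finitely many $r$ for which $\partial B$ is tangent or equal to $S$. The inside contributes $d\int_S\partial_\rho\varphi$. Outside, $h=(d-1)/\|x\|$ and $\Delta h=-(d-1)(d-3)\|x\|^{-3}$. The outside therefore contributes $-(d-1)\int_S(\partial_\rho\varphi+\varphi)-J(\varphi)$. The sum is $I(\varphi)-J(\varphi)$. ∎

In particular, if $\|z\|\ge r+1$, then part 1 gives

$$-w_z'(r)=a_d\,r\,\mathbb E\|z+rY\|^{-3},\qquad w_z(0+)=\frac{d-1}{d\|z\|}.\tag{6}$$

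For $d=5$ the function $\|x\|^{-3}$ is harmonic, so $w_z(r)=\frac4{5\|z\|}-\frac{4r^2}{35\|z\|^3}$. This gives the value in Example 2.

When the ball meets $S$, the term $I(\varphi)$ can be positive. The next lemma shows that $J(\varphi)$ dominates it for $r\ge1$.

**Lemma 3.** *Let $d\ge4$. For every $z$ and almost every $r\ge1$,*

$$-w_z'(r)\ge\frac{a_d\,r}4\,\mathbb E\big[\|z+rY\|^{-3}\,\mathbf 1\{\|z+rY\|>1\}\big].$$

*The right side is positive for $r>1$.*

*Proof.* By Lemma 2 it suffices to show $I(\varphi)\le\frac34J(\varphi)$. Put

$$s=\tfrac12(\|z\|^2-1-r^2),\qquad y=y(\theta)=\langle z,\theta\rangle-1-s\quad(\theta\in S).$$

Along the ray through $\theta$,

$$\varphi((1+u)\theta)=\big(2y+2(s+y)u-u^2\big)_+ .$$

So $I(\varphi)$ is the integral of $2s-2(d-2)y$ over the cap $\{y>0\}$. If $s\le0$ or the cap is empty, we are done.

Let $s>0$. For $\theta$ in the cap, the ray's contribution to $\int_{\|x\|>1}\varphi\|x\|^{-3}$ is

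$$\int_0^\infty(1+u)^{d-4}\varphi((1+u)\theta)\,du\ge\int_0^{2s}\big(2y+2(s+y)u-u^2\big)\,du=\tfrac43s^3+4s(1+s)y.$$

Let $\bar y$ be the average of $y$ over the cap. It remains to prove

$$2s\le2(d-2)\bar y+(d-1)(d-3)\big(s^3+3s(1+s)\bar y\big).\tag{7}$$

This is clear for $s\ge1$, so let $0<s<1$. Since $r\ge1$, the largest value of $y$ satisfies

$$y_*=\|z\|-1-s\ge\sqrt{2(1+s)}-(1+s)\ge0.4\,(1-s).$$

The last inequality holds at $s=0$ and $s=1$, and hence in between by concavity.

On the cap, the density of $y$ is proportional to

$$(y_*-y)^{(d-3)/2}\,(\|z\|+1+s+y)^{(d-3)/2},\qquad 0<y<y_*.$$

The first factor alone gives mean $2y_*/(d+1)$. The second factor is increasing, so it can only raise the mean. Thus $\bar y\ge0.8(1-s)/(d+1)$.

For $d\ge4$ we have $\frac{2(d-2)}{d+1}\ge0.8$ and $\frac{(d-1)(d-3)}{d+1}\ge0.6$. The right side of (7) is therefore at least

$$0.64(1-s)+3s^3+1.44\,s(1-s^2)=0.8s+\big(0.32+0.32+1.56s^3\big).$$

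By the AM–GM inequality the bracket is at least $1.6s$. This proves (7). ∎

## C Proof of Theorem 3

### C.1 The lower bound

Since $h(x)\ge(d-1)/\max\{1,\|x\|\}$, for $0<r\le R$ we have

$$w_z(r)\ge\frac{d-1}{d(\|z\|+R)}.\tag{8}$$

Jensen's inequality gives $K\le\mathbb E\|\zeta\|+R$. Now put

$$u_z=\frac{dR}{d-1}w_z(R),\qquad v_z=\frac{dR}{d-1}\big(w_z(R/2)-w_z(R)\big),\qquad t=\frac R{\|z\|+R},\qquad\beta=\frac{3(d-3)}{8(d+2)}.$$

Clipped vectors have norm at most $1$, so $w_z(R)\le1/R$ and $u_z\le4/3$. We claim that for every $z$,

$$v_z\ge\frac{\beta u_z^3}{(1+19u_z)^2}.\tag{9}$$

*Case $\|z\|\ge3R/2$.* Here $\|z\|\ge R+1$, so (6) applies on $(0,R]$. Integrating it over $[R/2,R]$ gives $v_z\ge\beta t^3$. It also gives $u_z\le R/\|z\|\le1$, and hence $t\ge u_z/(1+u_z)$. Since $(1+u)^3\le(1+2u)^2$ for $0\le u\le1$, (9) follows.

*Case $\|z\|<3R/2$.* Here $t>2/5$. For $r\ge3R/4\ge3/2$, the bound on the density of $Y$ gives

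$$\mathbb P(\|z+rY\|\le1)\le\tfrac{d+2}2\big(\tfrac23\big)^d\le\tfrac{16}{27}.$$

Integrate Lemma 3 over $[3R/4,R]$, and use $w_z'\le0$ on $[R/2,3R/4]$. This yields

$$v_z\ge\frac14\cdot\frac{11}{27}\cdot\frac7{32}\cdot\frac{d-3}{d+2}\,t^3\ge\frac\beta{17}\Big(\frac25\Big)^3\ge\frac{4\beta}{3\cdot19^2}\ge\frac{\beta u_z}{19^2},$$

which implies (9).

The function $u^3/(1+19u)^2$ is convex on $[0,\infty)$, since its second derivative is $6u/(1+19u)^4$. Let $u=\mathbb Eu_\zeta=R/K$ and $v=\mathbb Ev_\zeta$. By Jensen's inequality,

$$v\ge\frac{\beta u^3}{(1+19u)^2}.\tag{10}$$

Now (5) with $r=R/2$ gives

$$\operatorname{floor}_R(\zeta)\ge\frac{Rv}{3u+v}\ge\frac{R\beta u^2}{3(1+19u)^2+\beta u^2}\ge\frac{\beta R}3\cdot\frac{u^2}{(1+20u)^2}.$$

This is part 1.

### C.2 The sphere

The bounds on $K$ follow from (6) and (8). By (6), $|w'(r)|\le a_dr/(k-R)^3$ for $r\le R$. Let $r_*=\sqrt3R/2$. Since $r|r^2-r_*^2|\le R^3/4$ on $[0,R]$,

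$$\|\Phi(x)-w(r_*)x\|\le\frac{a_dR^3}{8(k-R)^3}\qquad\text{for }\|x\|\le R.$$

If $\langle\mathbb EX,\mathbb E\Phi(X)\rangle\le0$, then $w(r_*)\|\mathbb EX\|$ is at most the right side. Part 2 follows from (8).

### C.3 The Gaussian

Let $d\ge2$, $\kappa=k/\sqrt d$, $Z\sim\mathcal N(0,I)$ and $H(x)=\mathbb Eh(x+\kappa Z)$. As $\kappa\to\infty$, the function $\kappa h(\kappa y)$ tends to $(d-1)/\|y\|$, and it is dominated by $d/\|y\|$. Differentiating the Gaussian kernel shows that

$$\kappa H(\kappa y)\to H_0(y)=(d-1)\,\mathbb E\|y+Z\|^{-1}$$

locally uniformly, together with all derivatives. Since $\mathbb E\|Z\|=(d-1)\mathbb E\|Z\|^{-1}$,

$$\Delta H_0(0)=(d-1)\,\mathbb E\frac{\|Z\|^2-d}{\|Z\|}=-H_0(0).$$

Lemma 2(1) now gives, uniformly on $(0,R]$,

$$-w'(r)=(1+o(1))\,\frac{r\,w(0+)}{(d+2)\kappa^2}.$$

Both the lower bound (5) with $r=R/2$ and the upper bound argument of C.2 then give $(1+o(1))R^3/(8(d+2)\kappa^2)$. ∎

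## D Proof of Theorem 4

We first show that every standard perturbation has a number $\lambda\in[\gamma/k,C/k]$ such that

$$\|\Phi(x)-\lambda x\|\le\beta_0\lambda\|x\|^3/k^2\qquad\text{for }\|x\|\le k/2,\tag{11}$$

where $\beta_0=0$ if $d\le3$ and $\beta_0$ is an absolute constant otherwise. For $d\le3$ this is Theorem 1. For the sphere it follows from (6).

For the Gaussian, let $p$ be its density, let $H=h*p$, and set $\lambda=H(0)/d$. The bounds $(d-1)/(1+\|x\|)\le h(x)\le d/\|x\|$ give $\lambda\in[\gamma/k,C/k]$. We bound $\Delta H(x)$ by Lemma 2(3) with $\varphi=p(\cdot-x)$.

Shifting a centered Gaussian decreases the probability of each centered ball. Also $\mathbb E\|Z\|^{-3}=\mathbb E\|Z\|^{-1}/(d-3)$ and $\mathbb E\|Z\|^{-2}=1/(d-2)$. Hence

$$J(\varphi)\le d^2\,\mathbb E\|\zeta\|^{-3}\le\frac{d^{7/2}k^{-3}}{(d-3)\sqrt{d-2}}\le Cd^2k^{-3}.$$

From $|B_1|\le(2\pi e/d)^{d/2}$ we get $|S|\,\|p\|_\infty\le d(e/k^2)^{d/2}$. For $k\ge2$ we also have $\|\nabla p\|_\infty\le d\|p\|_\infty$. Therefore

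$$|I(\varphi)|\le2d^2(e/k^2)^{d/2}\le Cd^2k^{-3}.$$

Lemma 2(1) gives $|w'(r)|\le Cr/k^3$, which proves (11).

Combining (11) with $\|\Phi\|\le1$, we also have $\|\Phi(x)-\lambda x\|\le C\lambda\|x\|$ for all $x$. Fix an absolute constant $\gamma_0\in(0,1/4]$ with $16\beta_0\gamma_0^2\le1$, and write $X=g+\xi$.

### D.1 Small gradients

Let $\|g\|\le\gamma_0k$. If $\|\xi\|\le k/4$, then (11) gives

$$\|\Phi(X)-\lambda X\|\le4\beta_0\lambda(\|g\|^3+\|\xi\|^3)/k^2.$$

Otherwise $\|X\|\le2\|\xi\|$, and the same norm is at most $C\lambda\|\xi\|$. Taking expectations,

$$\|\mathbb E\Phi(X)-\lambda g\|\le\lambda\big(\|g\|/4+Cb(\xi)\big).$$

It follows that $\langle g,\mathbb E\Phi(X)\rangle\ge\lambda\big(\|g\|^2/2-Cb(\xi)^2\big)$.

### D.2 Large gradients

Let $\|g\|>\gamma_0k$ and $r_0=\gamma_0k/2$. Clipping is the projection onto a convex set, so $\Phi$ is a monotone map and $rw(r)$ is nondecreasing. By (11), $r_0w(r_0)\ge\gamma_1$ for an absolute $\gamma_1>0$.

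If $\|\xi\|\le r_0$, then $\|X\|\ge r_0$ and $\cos(g,X)\ge1/2$. In this case $\langle g,\Phi(X)\rangle\ge\gamma_1\|g\|/2$. The complementary event has probability at most $\sigma^2/r_0^2$, and on it the inner product is at least $-\|g\|$. For $k\ge C\sigma$ the expectation is therefore at least $\gamma_1\|g\|/4$. ∎

## E Proof of Theorem 5

This is the usual descent argument, as in [5]. Let $g_t$ be the clipped average in (2). Smoothness and $\|g_t\|\le c$ give

$$\mathbb Ef(x_{t+1})\le\mathbb Ef(x_t)-\alpha\,\mathbb E\langle\nabla f(x_t),g_t\rangle+\tfrac12G\alpha^2(c^2+d\tau^2).$$

Summing over $t$,

$$\frac1T\sum_{t=1}^T\mathbb E\langle\nabla f(x_t),g_t\rangle\le\frac{D_f}{\alpha T}+\frac{G\alpha Tc^2\eta^2}2=c\eta\sqrt{2D_fG}.$$

Apply Theorem 4 to each term, conditionally on $x_t$. ∎

## F Proof of Theorem 6

In this section constants may depend on $d,c,G,D_f,R$.

For the upper bounds, apply Theorem 5 with $\|\xi\|\le2R$. If $d\le3$, a large constant $k$ gives $b=0$. If $d\ge4$, take $k=\eta^{-1/5}$ and $b=8R^3/k^2$. In both cases $k\ge R$, so the minimum in Theorem 5 equals $\|\nabla f(x_t)\|^2$.

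For the lower bounds, fix $\zeta$ and $\alpha$ and put $\nu=2\sqrt{\mathcal E(\zeta,\alpha)}>0$. We may assume $\nu\le\eta^{2/5}$, since otherwise both bounds hold. Let $\Lambda\le1$ be the Lipschitz constant of $\Phi$ on the ball of radius $R$, and set

$$a=\alpha\eta\sqrt T,\qquad y=a\sqrt T=\alpha T\eta,\qquad\vartheta=\Lambda\nu^2/\eta.$$

All our instances start at $x_1=0$ and have the form $f(x,s_i)=f(x)+\langle\xi_i,x\rangle$ with $\sum_i\xi_i=0$.

### F.1 The step size cannot be large

Let $\nabla f(x)=\operatorname{clip}(Gx,R/2)$, and let $\xi_i=\pm\frac R2e_1$ in equal numbers. Put $\rho_t=\min\{1,\|x_t\|\}$, which is comparable to $\|\nabla f(x_t)\|$. By the definition of $\nu$,

$$\frac1T\sum_t\mathbb E\rho_t^2\le C\nu^2,\qquad\frac1T\sum_t\mathbb E\rho_t\le C\nu.\tag{12}$$

For every value of $\zeta$, at least one of the two perturbed gradients has norm at least $R/2\ge1$. So, conditionally on $x_t$, the step $u_t=x_{t+1}-x_t$ satisfies

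$$\tfrac12a^2\le\mathbb E\|u_t\|^2\le a^2,\qquad\mathbb E\|u_t\|^4\le Ca^4,\qquad\|\mathbb Eu_t+\alpha F_0\|\le C\alpha\Lambda\rho_t,$$

where $F_0=\frac12\big(\Phi(\frac R2e_1)+\Phi(-\frac R2e_1)\big)$.

By the Paley–Zygmund inequality, $\|u_t\|\ge a/2$ with probability at least $\gamma$. On that event $\max\{\rho_t,\rho_{t+1}\}\ge\min\{1,a/4\}$. Since $T\ge\eta^{-2}\ge2$ and $\nu$ is small, (12) gives $a\le C\nu$.

Taylor's formula for the $j$-th coordinate gives

$$\mathbb E[\sin x_{t+1,j}-\sin x_{t,j}\mid x_t]=-\alpha F_{0,j}\cos x_{t,j}+O(\alpha\Lambda\rho_t+a^2).$$

Take expectations and average over $t$. The left side telescopes to $O(1/T)$. By (12), the average of $\mathbb E\cos x_{t,j}$ is at least $1/2$. Thus

$$\alpha\|F_0\|\le C(\alpha\Lambda\nu+a^2+1/T).\tag{13}$$

Next let $\psi(x)=\sum_j(1-\cos x_j)$. This function and its third derivatives are bounded. Moreover $\|\nabla\psi(x_t)\|\le C\rho_t$ and $\nabla^2\psi(x_t)\succeq(1-2\rho_t^2)I$. Hence

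$$\mathbb E[\psi(x_{t+1})-\psi(x_t)\mid x_t]\ge\frac{a^2}4-C\big(\alpha\|F_0\|\rho_t+\alpha\Lambda\rho_t^2+a^2\rho_t^2+a^3\big).$$

Average again, and use (12), (13) and $a\le C\nu$. For small $\nu$ we obtain $a^2\le C(\alpha\Lambda\nu^2+1/T)$, that is, $y^2\le C(y\vartheta+1)$. Therefore

$$y\le C(1+\vartheta),\qquad\nu y\le C(\nu+\nu^3/\eta)\le C\eta^{1/5}.\tag{14}$$

### F.2 The iterates must descend a gentle slope

Let $e$ be a unit vector and $L=D_f/(2\nu)$. Take $f(x)=\ell(\langle e,x\rangle)$, where

$$\ell'(s)=\min\{\nu,(\nu+G(s+L))_+\}.$$

This function is $G$-smooth, and $f(0)-\inf f=\nu L+\nu^2/(2G)\le D_f$ for small $\nu$. Choose any $\xi_i$ for which all per-example gradients have norm at most $R$. With $i$ uniform, let

$$\mu=\langle e,\mathbb E\Phi(\nu e+\xi_i)\rangle.$$

Until it drops below $-L$, the sequence $\langle e,x_t\rangle$ is a random walk. Its increments have mean $-\alpha\mu$ and variance at most $a^2$. By Kolmogorov's maximal inequality, with probability at least $3/4$ such a walk stays within $2y$ of its mean for $T$ steps. By (14), $2y\le L/2$ for small $\eta$.

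Suppose $\alpha T\mu\le L/2$. Then with probability at least $3/4$ all $T$ iterates have $\|\nabla f(x_t)\|=\nu$. This gives $\mathcal E\ge\frac34\nu^2=3\mathcal E$, a contradiction. So for every such choice of $e$ and $\xi_i$,

$$\alpha T\mu>\frac{D_f}{4\nu}.\tag{15}$$

### F.3 Combining the two instances

First take $\xi_i=0$ and choose $e$ with $\langle e,\Phi(0)\rangle\le0$. Then $\mu\le\Lambda\nu$, so (15) gives $y\vartheta>D_f/4$. Together with (14), this forces $\vartheta\ge\gamma$, that is,

$$\Lambda\nu^2\ge\gamma\eta.\tag{16}$$

Since $\Lambda\le1$, we have $\mathcal E\ge\gamma\eta$ in every dimension.

Now let $d\ge4$. Take $\xi_i=(R-\nu)e$ for one third of the examples and $\xi_i=-(R-\nu)e/2$ for the rest. By (15), for every unit vector $e$,

$$0<\mu\le\tfrac13\langle e,\Phi(Re)\rangle+\tfrac23\langle e,\Phi(-Re/2)\rangle+\Lambda\nu.$$

Average over $e$ and use (10), in which $u\le4/3$. This gives

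$$\Lambda\nu>\tfrac R3\big(w(R/2)-w(R)\big)\ge\gamma\,w(R)^3.$$

For $\|x\|\le R$, the Jacobian of the clipping map at $x+z$ has norm at most

$$\frac1{\max\{1,\|x+z\|\}}\le\frac{1+2R}{\|z\|+R}.$$

By (8), $\Lambda\le Cw(R)$. Hence $\Lambda^2\le C\nu$. Substituting into (16) gives $\nu^{5/2}\ge\gamma\eta$, and so

$$\mathcal E(\zeta,\alpha)=\nu^2/4\ge\gamma\,\eta^{4/5}.\qquad∎$$
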